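# Minimax Regret in Dynamic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic Stackelberg game, a leader moves through a Markovian state space and announces a mixed strategy at each step, and a myopic follower answers with a best response. The follower's utility is an unknown linear combination of $p$ known features. Lauffer et al. obtained regret of order $LT^{1-1/p}$ over $T$ episodes of length $H$, where $L$ measures the cost of keeping a safety margin. For $p\ge3$ we give an anytime algorithm with regret $O(LT^{1-2/p})$. If $L$ is known, its regret is $O(\min\{HT,H^{2/p}(LT)^{1-2/p}\})$, and we prove a lower bound that matches this up to a universal constant. The exponent $1-2/p$ remains optimal when both players have only $O(p\log(pT))$ actions. If the optimal responses can be induced with a known margin $\gamma$, a second algorithm has regret $H\cdot O(1/\gamma)^{p/2}+O(Hp\log\log(HT))$, and the first term is necessary. Neither upper bound depends on the numbers of states or actions.

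## I. Introduction

A Stackelberg game describes a leader who commits to a randomized strategy and a follower who reacts after seeing it. In security applications the leader rarely knows what the follower wants, and today's decision affects tomorrow's options. A park ranger, for example, spends a limited budget on patrols while inferring the poachers' preferences from the places they visit.

Lauffer, Ghasemi, Hashemi, Savas and Topcu [1] introduced *dynamic Stackelberg games* (DSGs) for such problems. With $n$ leader actions, $m$ follower actions and $p$ features, their main theorem states that, with probability at least $1-\delta$,

$$R_T\le (L_0+H)\,T^{1-1/p}+H\sqrt{\tfrac T2\ln\tfrac1\delta},\qquad L_0=d\sqrt{mn}\,(1+\sqrt{nH})H. \tag{1}$$

The instance-dependent constant $d$ enters only through their Lemma 5, which says that enforcing a margin $\epsilon$ costs at most $L_0\epsilon$ per episode. They leave the tightness of (1) open, and suggest that methods for learning halfspaces could reduce the number of mistakes to a logarithm. We determine the optimal regret in terms of this cost of a margin.

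### A. Contributions

Write $L\ge H$ for a bound on the cost per unit of margin, and let $p\ge3$.

1. We improve the exponent in (1) to $1-2/p$ without knowledge of $T$ or $L$. The confidence term becomes $2H\ln(1/\delta)$ (Theorem 1).
2. We show that the minimax expected regret is $\Theta(\min\{HT,H^{2/p}(LT)^{1-2/p}\})$, with universal constants. No smaller exponent is possible even if the bound may contain an arbitrary polynomial in $m$ and $n$ (Theorem 3).
3. Under a stronger inducibility condition we obtain doubly logarithmic regret, with an additive term whose exponent is optimal (Theorems 2 and 3).

These results concern regret. As in [1], the algorithms solve nonconvex problems, and we do not claim polynomial running time.

### B. Related Work

Learning a commitment from best responses in a single-state game is studied in [2]–[4]. For payoffs with $B$ bits, Bacchiocchi et al. [4] need $\tilde O(m^2(n^7B+\binom{m+n}{n}))$ queries, and Peng et al. [3] show that exponential growth is unavoidable when both action sets grow. Our lower bound shows that superpolynomial dependence on the action sets already arises with three features. Hardness results are also known for cooperative games with an omniscient follower [5] and for principal–agent games with adversarial contexts [6]. Square-root rates hold against quantal-response followers [7], [8], whose random choices reveal more than best responses do. To our knowledge, (1) is the best earlier bound for DSGs that is polynomial in $m$ and $n$.

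We borrow several ideas.

- The version space and the division of regret into margin cost and mistakes come from [1].
- Our robust value is a dynamic version of that of Gan et al. [9]. Mixing with a strategy that strictly induces a response also appears there.
- Counting Macbeath regions both in a body and in its polar comes from Arya et al. [10], [11]. We adapt it to a body that is being cut adaptively.
- The doubly exponential scales of Theorem 2 come from pricing [12], [13]. Its packing argument is in the spirit of Dudley [14].
- Hiding a parameter in a spherical cap is a standard lower-bound device. To do so with few actions, we use Ben-Tal and Nemirovski's polyhedral approximation of the Euclidean norm [15].

### C. Organization

Section II defines the problem and Section III gives the algorithm. Section IV proves the upper bounds and Section V the lower bounds. The lemmas are proved in the appendix.

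## II. Problem Definition

A DSG has a finite state space divided into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. The leader has $n$ actions, of which $\mathcal A(s)$ are available at state $s$. The follower has $m\ge2$ actions.

At state $s$ the leader announces $x\in\Delta(\mathcal A(s))$ and observes a response $b$ that maximizes $\mathbb E_{a\sim x}u(a,b)$. An action $a\sim x$ is then drawn. The leader receives $r(s,a,b)$ and moves to the next layer according to $P(s,a,b,\cdot)$. The leader knows everything except $u$.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. The Euclidean unit ball is $\mathbb B$, and volume is normalized so that $\operatorname{vol}\mathbb B=1$.

### A. Assumptions

**Assumption 1.** Rewards lie in $[0,1]$.

**Assumption 2.** We have $u(a,b)=\langle f(a,b),\theta^*\rangle$ for a known map $f$ into $\mathbb R^p$, with $\|\theta^*\|=1$ and $\|f(a,b)-f(a,b')\|\le1$.

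The normalization in [1] implies this one. Our upper bounds allow any tie-breaking rule. Our lower bounds break ties in the leader's favor, as [1] does.

Let $f(x,b)=\mathbb E_{a\sim x}f(a,b)$, and define the *margin*

$$\mu_\theta(x,b)=\min_{b'\ne b}\langle f(x,b)-f(x,b'),\theta\rangle .$$

It is concave in $x$, and concave and 1-Lipschitz in $\theta$. The action $b$ is a best response exactly when $\mu_{\theta^*}(x,b)\ge0$.

### B. The Best Strategy in Hindsight

For a function $U$ on states, taken to be zero after layer $H$, put

$$Q_U(s,x,b)=\mathbb E_{a\sim x}\Big[r(s,a,b)+\sum_{s'}P(s,a,b,s')U(s')\Big].$$

The optimal value is $V^*(s)=\max\{Q_{V^*}(s,x,b):\mu_{\theta^*}(x,b)\ge0\}$, and we write $V^*=V^*(s_1)$.

**Definition 1 (Regret).** $R_T=\sum_{t\le T}\big(V^*-\mathbb E[\text{reward of episode }t\mid\text{past}]\big)$.

This is the quantity bounded in the proof of (1). Each summand is nonnegative.

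For a unit vector $\theta$ and $\epsilon>0$, define a *robust value* by backward induction:

$$W(s)=\max_{x\in\Delta(\mathcal A(s))}\ \min_{b:\ \mu_\theta(x,b)>-\epsilon}Q_W(s,x,b). \tag{2}$$

The inner minimum is upper semicontinuous in $x$, so the maximum is attained. Let $\pi_{\epsilon,\theta}$ be a maximizing policy and let $W_\epsilon(\theta)=W(s_1)\in[0,H]$.

**Definition 2 (Stability).** For $L\ge H$, the game is *$L$-stable* if $W_\epsilon(\theta^*)\ge V^*-L\epsilon$ for every $\epsilon>0$.

If $\mu_\theta(x,b)\ge\epsilon$, then $b$ is the only action in the minimum in (2). Hence $W_\epsilon(\theta^*)$ is at least the value of the $\epsilon$-conservative policy of [1], which enforces margin $\epsilon$ at every state. The inequality of [1, Lemma 5] therefore implies $\max\{L_0,H\}$-stability.

We state stability as a hypothesis. Some hypothesis is necessary, because Theorem 3(a) with large $L$ gives linear regret.

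## III. The Algorithm

The leader maintains the *version space*

$$\Theta=\{\theta:\|\theta\|=1,\ \mu_\theta(x,b)\ge0\text{ for every observed pair }(x,b)\},$$

which always contains $\theta^*$.

While playing $\pi_{\epsilon,\theta}$, a response $b$ to $x$ is a *mistake* if $\mu_\theta(x,b)\le-\epsilon$. A mistake supplies a vector $g=f(x,b')-f(x,b)$ with

$$\|g\|\le1,\qquad\langle g,\theta\rangle\ge\epsilon,\qquad\langle g,\theta'\rangle\le0\ \text{ for all }\theta'\text{ in the updated }\Theta. \tag{3}$$

The most optimistic parameter may lie at the edge of $\Theta$, where a mistake removes little. We instead set a target value and choose a deep parameter among those that promise it.

**Trials.** A *trial* has a fixed margin $\epsilon$ and receives a nondecreasing sequence of targets, one per episode. The *candidates* for target $v$ are the $\theta\in\Theta$ with $W_\epsilon(\theta)\ge v$. If there are none, the target is *refuted* and the trial ends without playing that episode.

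Fix a $1/4$-net of the unit sphere with at most $9^p$ points. The *sector* of a net point $e$ consists of the unit vectors within distance $1/4$ of $e$. At the start of each trial, give this sector the cone

$$K_e=\{y:\langle e,y\rangle\ge\|y\|/\sqrt2\}.$$

The *depth* of $\theta$ in a cone $K$ is the volume of its Macbeath region $\mathcal M_K(\theta)=K\cap(2\theta-K)$.

> **Algorithm 1: one episode of a trial.**
> 1. Take the first sector $e$ that contains a candidate.
> 2. Among its candidates, choose $\theta$ whose depth in $K_e$ is at least half the supremum.
> 3. Play $\pi_{\epsilon,\theta}$ and update $\Theta$.
> 4. If there was a mistake, take $g$ from the first one and set $K_e\leftarrow K_e\cap\{y:\langle g-\frac\epsilon2e,y\rangle\le0\}$.

**Targets.** Let $p\ge3$, let $c_0$ be the constant of Lemma 2 below, and let $\hat L\ge H$ be a tuning parameter. For $k\ge0$ set

$$\epsilon_k=c_0(\hat L2^k/H)^{-2/p},\qquad N_k=(\hat L2^k/H)^{1-2/p},\qquad\eta_k=8HN_k2^{-k}.$$

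> **Algorithm 2: the learning scheme.** Set $\zeta_0=H$. In epoch $k=1,2,\dots$, every trial uses margin $\epsilon_k$. Define *rungs* $v(j)=\zeta_{k-1}+j^2\eta_k$ for integers $j\ge0$ and $v(j)=\zeta_{k-1}+j\eta_k$ for $j<0$.
> 1. *Climb.* In a single trial, use target $v(j)$ for $\lceil2^k/j^2\rceil$ episodes, for $j=1,2,\dots$, until some rung $J$ is refuted.
> 2. *Descend.* Start a new trial with constant target $v(J-1)$. After each refutation, move down one rung and start a new trial. Stop as soon as the descent has played $2^k$ episodes.
> 3. If $j^*$ is the last rung played, set $\zeta_k=v(j^*+1)$, the last refuted target.

## IV. Regret Analysis

**Theorem 1.** *Let $p\ge3$ and let the game be $L$-stable. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T\ge1$ simultaneously,*

$$R_T\le C\big(1+L/\hat L\big)H^{2/p}(\hat LT)^{1-2/p}+2H\ln(1/\delta).$$

*The first term is $O(LT^{1-2/p})$ for $\hat L=H$, and $O(H^{2/p}(LT)^{1-2/p})$ for $\hat L=L$.*

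**Remark 1.** In the notation of (1), the choice $\hat L=H$ gives

$$R_T\le C(L_0+H)T^{1-2/p}+2H\ln(1/\delta).$$

Integrating the tail bounds the expected regret, with the last term replaced by $2H$.

**Remark 2.** For $p=2$, take $\epsilon_k=4^{-k}$ and $N_k=c_0\ln(4/\epsilon_k)$. The same proof gives $R_T\le C(L+H\ln^2(2T))+2H\ln(1/\delta)$. The case $p=1$ follows by appending a zero feature.

### A. Proof Outline

An episode earns its target, less $H$ times its probability of a mistake (Lemma 1).

The main step shows that a trial makes only $O(1/\epsilon)^{(p-2)/2}$ mistakes (Lemma 2). The corresponding count in [1] is $(2/\epsilon)^{p-1}$. We group mistakes by depth. A mistake of large depth uses up much volume near the boundary of the cone. A mistake of small depth uses up much volume near the boundary of the dual cone.

Finally, the search for the right target costs only a constant factor (Lemma 3). Each additional trial is paid for by earlier episodes played at higher targets.

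### B. Proof of Theorem 1

**Lemma 1.** *Let $U$ take values in $[0,H]$. Suppose each step of an episode is declared a mistake or not once the response is seen. Let $\sigma$ be the first mistake, with $\sigma=H+1$ if there is none. If $Q_U(s_h,x_h,b_h)\ge U(s_h)-\kappa_h$ for all $h<\sigma$, then the expected reward of the episode is at least*

$$U(s_1)-H\Pr[\sigma\le H]-\mathbb E\sum_{h<\sigma}\kappa_h .$$

**Lemma 2.** *There is a universal $c_0\ge1$ such that, on every sample path, a trial with margin $\epsilon$ has at most $(c_0/\epsilon)^{(p-2)/2}$ episodes with a mistake when $p\ge3$. For $p=2$ and $\epsilon\le1$, it has at most $c_0\ln(4/\epsilon)$.*

Thus a trial in epoch $k$ has at most $N_k$ such episodes. Let $v_t$ be the target of episode $t$, and let $X_t$ indicate that the episode contains a mistake.

**Lemma 3.** *On every sample path, epoch $k$ lasts between $2^k$ and $3\cdot2^k$ episodes. If $\tau$ is the last episode of epoch $\bar k$, then*

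$$\sum_{t\le\tau}(V^*-v_t+2HX_t)\le H+L\epsilon_0+\sum_{k=1}^{\bar k}\big(3\cdot2^kL\epsilon_{k-1}+14HN_k\big).$$

*Proof of Theorem 1.* Let $\lambda_t=\mathbb E[X_t\mid\text{past}]$. By Lemma 1 with $U=W$ and $\kappa_h=0$, the regret of episode $t$ is at most $V^*-v_t+H\lambda_t$.

We have $\mathbb E[\exp(-X_t)\mid\text{past}]\le1-\lambda_t/2$, so $\exp\sum_t(\lambda_t/2-X_t)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_{t\le\tau}\lambda_t\le2\sum_{t\le\tau}X_t+2\ln(1/\delta)\quad\text{for all }\tau.$$

Given $T$, let $\bar k\ge1$ be least with $2^{\bar k}\ge T$, and let $\tau\ge T$ be the last episode of epoch $\bar k$. On the event above,

$$R_T\le R_\tau\le\sum_{t\le\tau}(V^*-v_t+2HX_t)+2H\ln(1/\delta).$$

Now apply Lemma 3. We have $\epsilon_{k-1}\le2\epsilon_k$ and $2^kL\epsilon_k=c_0(L/\hat L)HN_k$. The numbers $N_k\ge1$ grow geometrically with ratio at least $2^{1/3}$. The sum is therefore at most $C(1+L/\hat L)HN_{\bar k}$. Since $2^{\bar k}\le2T$, the theorem follows. ∎

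### C. Doubly Logarithmic Regret for Inducible Games

In a stable game, a valuable response may be only barely inducible. We now exclude this possibility.

For $\gamma\in(0,1]$, a *$\gamma$-plan* for $\theta$ assigns to each state a response $b_s$ and strategies $x_s,y_s\in\Delta(\mathcal A(s))$ with

$$\mu_\theta(x_s,b_s)\ge0,\qquad\mu_\theta(y_s,b_s)\ge\gamma.$$

Its value is $U(s_1)$, where $U(s)=Q_U(s,x_s,b_s)$. The game is *$\gamma$-inducible* if $\theta^*$ has a $\gamma$-plan of value $V^*$.

Every fixed game satisfying the inequality of [1, Lemma 5] is $\gamma$-inducible for some $\gamma>0$. To see this, take $\epsilon$-conservative policies along a sequence $\epsilon\to0$ on which the responses are constant and the strategies converge. Use the limit for $x_s$ and any one member for $y_s$.

**Theorem 2.** *Given $\gamma$ and $T$, there is an algorithm that, in every $\gamma$-inducible game, satisfies*

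$$\mathbb ER_T\le H(C/\gamma)^{p/2}+CHp\ln\ln(16HT).$$

The proof uses the following packing bound.

**Lemma 4.** *Suppose unit vectors $\theta_j$ and vectors $g_j\in\mathbb B$ satisfy $\langle g_j,\theta_j\rangle\ge\gamma$ and $\langle g_j,\theta_l\rangle\le0$ for $l>j$. Then the sequence has length at most $(C/\gamma)^{p/2}$.*

*Proof of Theorem 2.* Set $\alpha_0=1$. For $i\ge1$ set

$$q_i=2^{-2^i},\qquad\alpha_i=q_i^4,\qquad z_i=\gamma\alpha_iq_i/(8p).$$

Let $I\ge1$ be least with $\alpha_I\le1/(HT)$. For $1\le i\le I$ maintain the convex set

$$K_i=\{\theta'\in2\mathbb B:\mu_{\theta'}(x,b)\ge-z_i\text{ for every observed }(x,b)\}.$$

It contains $\Theta$ and $\theta^*+z_i\mathbb B$. Hence $\ln\operatorname{vol}K_i$ decreases in total by at most

$$\Lambda_i=p\ln(2/z_i)=p\ln(16p/\gamma)+5p\ln(1/q_i).$$

*The algorithm.* Before each episode, choose $\theta\in\Theta$ and a $\gamma$-plan for it of largest value. The maximum exists by compactness and is at least $V^*$.

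At state $s$ let $x^\alpha=(1-\alpha)x_s+\alpha y_s$, so that $\mu_\theta(x^\alpha,b_s)\ge\alpha\gamma$. Let $F_i(\alpha)$ be the fraction of $K_i$ on which $\mu_{\theta'}(x^\alpha,b_s)\le z_i$. This fraction is continuous in $\alpha$, since equality holds only on finitely many hyperplanes.

Play $x^\alpha$ for the least $\alpha\le1$ such that $\alpha\ge\alpha_i$ and $F_i(\alpha)\le q_i$ for some $i$. If there is none, use $\alpha=1$.

*The analysis.* Call a response other than $b_s$ a mistake, and consider each episode only up to its first mistake. Until then $\theta$ remains in $\Theta$. By Lemma 1 with $\kappa_h=H\alpha$, it suffices to bound the number of first mistakes and the sum of $\alpha$ over the successful steps. There are four cases.

1. *A mistake with $\alpha=1$.* It yields a vector as in (3) with $\epsilon=\gamma$. By Lemma 4 this happens at most $(C/\gamma)^{p/2}$ times.

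2. *A mistake with $\alpha<1$.* Some $i$ has $F_i(\alpha)\le q_i$. Every surviving point of $K_i$ has $\mu_{\theta'}(x^\alpha,b_s)\le z_i$, so the volume is multiplied by at most $q_i$. The number of such mistakes is at most
$$\sum_i\Lambda_i/\ln(1/q_i)\le5pI+p\log_2(16p/\gamma).$$

3. *A success with $\alpha_i<\alpha\le\alpha_{i-1}$.* Minimality and continuity give $F_i(\alpha)\ge q_i$. Put $\lambda=q_i/(4p)$. The map $\theta'\mapsto(1-\lambda)\theta'+\lambda\theta$ sends the updated $K_i$ into the old $K_i$. By concavity, $(x^\alpha,b_s)$ has margin at least $-(1-\lambda)z_i+\lambda\alpha\gamma>z_i$ on the image. The volume is therefore multiplied by at most
$$(1-q_i)(1-\lambda)^{-p}\le1-q_i/2.$$
This happens at most $2\Lambda_i/q_i$ times. Since $\alpha_{i-1}\le16q_i^2$, these steps contribute at most $32\sum_iq_i\Lambda_i\le Cp\ln(16p/\gamma)$.

4. *A success with $\alpha=\alpha_I$.* These steps contribute at most $HT\alpha_I\le1$.

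Add the four bounds and multiply by $H$. Finally, $p\ln(16p/\gamma)\le(C/\gamma)^{p/2}$ and $I\le C\ln\ln(16HT)$. ∎

## V. Lower Bounds

**Theorem 3.** *Let $p\ge3$. The following hold for every algorithm, including randomized ones.*

*(a) For all $T,H\ge1$ and $L\ge H$, some $L$-stable game with $m=2$ has*
$$\mathbb ER_T\ge\tfrac1{48}\min\{HT,\ H^{2/p}(LT)^{1-2/p}\}.$$

*(b) For all $T,H\ge1$, some $H$-stable game with at most $2H$ states and $m,n\le Cp\ln(pT)$ has*
$$\mathbb ER_T\ge cHT^{1-2/p}/(p\ln(pT))^2.$$

*(c) For $H\ge2$ and $\gamma\le c$, there is a horizon $T$ with $\ln\ln T\le C\ln(p/\gamma)$ at which some $\gamma$-inducible game has $\mathbb ER_T\ge H(c/\gamma)^{p/2}$.*

Part (a) matches Theorem 1 together with the trivial bound $R_T\le HT$. Part (b) rules out every bound of the form $C(p,H,L)\operatorname{poly}(m,n,|\mathcal S|)\,T^a$ with $a<1-2/p$. Part (c) shows that the first term of Theorem 2 is necessary.

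### A. Hiding a Good Response

In all constructions the leader has a safe action $a_0$ and the follower has a good response $b^+$. Fix $\chi\in(0,1/2]$ and define

$$\phi(a,b)=\begin{cases}1/2,&a=a_0,\\ 1/2+\chi,&a\ne a_0,\ b=b^+,\\ 0,&\text{otherwise.}\end{cases}$$

A *decision state* pays $\phi(a,b)$. With probability $\phi(a,b)$ it leads to a chain of states paying 1 per step, and otherwise to a chain paying 0. Only $a_0$ is available on the chains. A decision in layer $h$ is thus worth $(H-h+1)\phi(a,b)$. Ties go to $b^+$ and then follow a fixed order, which is favorable to the leader.

**Lemma 5.** *Let $s_1$ be a decision state. Suppose there are parameters $\theta^0,\dots,\theta^M$ with $M\ge2$, and disjoint sets $\mathcal X_1,\dots,\mathcal X_M\subseteq\{x:x(a_0)\le1/2\}$, such that:*

1. *Under $\theta^0$ the response is never $b^+$.*
2. *For $i\ge1$, the responses under $\theta^i$ and $\theta^0$ agree outside $\mathcal X_i$.*
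3. *For $i\ge1$, some $x$ with $x(a_0)=0$ has $\mu_{\theta^i}(x,b^+)\ge\gamma$.*

*Take $\chi=\min\{1/2,L\gamma/H\}$. Then $\theta^1,\dots,\theta^M$ give $L$-stable games, and every algorithm has $\mathbb ER_T\ge\min\{HT/4,\ L\gamma T/2,\ HM/24\}$ in one of them.*

The next lemma is a penalized form of the construction in [15].

**Lemma 6.** *Let $D\ge2$ and $\beta\in(0,1)$. There are $k\le CD\ln(D/\beta)$ and at most $2k$ linear forms $\ell_j$ of $w=(y,t)\in\mathbb R^D\times\mathbb R^{k-D}$ such that, with $\psi=\max_j\ell_j$:*

1. *$\psi(y,t)\ge\|y\|$ for all $(y,t)$.*
2. *Every unit $y$ has a $t$ with $\|(y,t)\|_1\le k$ and $\psi(y,t)\le1+\beta/2$.*
3. *$|\ell_j(w)|\le5k\|w\|_1$.*

### B. Proof of Theorem 3

For $\beta\le1/12$ there are unit vectors $\nu_1,\dots,\nu_M\in\mathbb R^{p-1}$ with

$$M=\lceil2(12\beta)^{-(p-2)/2}\rceil,\qquad\|\nu_i-\nu_{i'}\|^2\ge12\beta\quad(i\ne i'). \tag{4}$$

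Indeed, a maximal separated set yields a cover by caps, and a cap of chordal radius $\rho\le1$ occupies at most a fraction $\rho^{p-2}/2$ of the sphere.

Write $\theta(z)=(1,z)/\sqrt{1+\|z\|^2}$ and $\theta^0=\theta(0)$.

**The construction for (a) and (c).** Let $J=\lfloor1/(4\beta)\rfloor$, and put $\rho_j=1-2j\beta\ge1/2$ for $1\le j\le J$. The follower has actions $b^+$ and $b^-$. Decision state $j$ offers the leader $a_0,a_{1j},\dots,a_{Mj}$. The features are

$$f(\cdot,b^-)=0,\qquad f(a_0,b^+)=(-1,0)/\sqrt2,\qquad f(a_{ij},b^+)=(-\rho_j,\nu_i)/\sqrt2 .$$

Under $\theta^0$ the response is always $b^-$. Under $\theta^{ij}=\theta((\rho_j+\beta)\nu_i)$, the utility of $b^+$ is as follows, up to a common factor in $[1/2,1]$.

- In state $j$, it is $\beta$ against $a_{ij}$. By (4) it is at most $-2\beta$ against every other action. So $b^+$ is played only on $\mathcal X_{ij}=\{x:x(a_{ij})\ge2/3\}$.
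- In a state $j'<j$, it is negative against every action.
- In a state $j'>j$, it is at least $\beta$ against $a_{ij'}$.

**Part (a).** Let $s_1$ be decision state 1 and discard the other decision states. Take $\beta=(LT/H)^{-2/p}/12$. Lemma 5 applies with $\gamma=\beta/2$ and $M\ge2(LT/H)^{1-2/p}$, and gives the claim.

**Part (b).** Take $\beta=T^{-2/p}/12$ and apply Lemma 6 with $D=p-1$. The leader's actions are $a_0$ and the $2k$ signed coordinate vectors $w=(y,t)$. The follower has $b^+$ and one action $b_j$ for each form. Define the features by

$$10k\,f(w,b^+)=(0,y),\qquad10k\,f(w,b_j)=\big(\ell_j(w)+\tfrac\beta{4k},\,0\big),$$

$$f(a_0,b^+)=0,\qquad10k\,f(a_0,b_j)=(1,0).$$

They satisfy Assumption 2. Let $\theta^i=\theta((1+\beta)\nu_i)$.

Let $w=(y,t)$ now denote the mean of a mixed strategy $x$, counting $a_0$ as zero. Under $\theta^i$, the response is $b^+$ exactly on the set $\mathcal X_i$ where

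$$(1+\beta)\langle y,\nu_i\rangle\ge\psi(w)+x(a_0)+(1-x(a_0))\tfrac\beta{4k}.$$

Since $\psi(w)\ge\|y\|$, this inequality forces $x(a_0)\le\beta$, $y\ne0$ and $\big\|y/\|y\|-\nu_i\big\|^2<2\beta$. By (4), the sets $\mathcal X_i$ are disjoint. Outside $\mathcal X_i$ the follower maximizes $\ell_j(w)$, as it always does under $\theta^0$.

Take $t$ from Lemma 6 for $y=\nu_i$. The point $(\nu_i,t)/k$ lies in the $\ell_1$ unit ball, so it is the mean of a strategy with $x(a_0)=0$. There the inequality holds with slack at least $\beta/(4k)$. After normalization, the margin is at least $\gamma=\beta/(80k^2)$.

Lemma 5 with $L=H$ gives regret at least $cHT^{1-2/p}/k^2$, and $k\le Cp\ln(pT)$.

**Part (c).** Take $\beta=2\gamma$, $\chi=1/2$ and $Y=MJ$. Then $(c/\gamma)^{p/2}\le Y\le(C/\gamma)^{p/2}$, and $Y\ge16$ for small $\gamma$.

The initial state offers only $a_0$ and pays nothing. It leads to decision state $j$ with probability $(8Y)^{-j}$, and otherwise to the zero chain. By the list above, $\theta^0$ and all $\theta^{ij}$ give $\gamma$-inducible games. Set $T_j=Y(8Y)^j$ and $T=T_J$, so that $\ln\ln T\le C\ln(p/\gamma)$.

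Under $\theta^0$, each play in any $\mathcal X_{ij}$ costs at least $(H-1)/3$. If the expected regret is at least $(H-1)Y/12$, we are done. Otherwise fewer than $Y/4$ such plays are expected. So for some pair $(i,j)$, the probability of ever playing in $\mathcal X_{ij}$ is below $1/4$.

Consider the first $T_j$ episodes. A state $j'>j$ is visited with probability at most $2T_j(8Y)^{-j-1}=1/4$. By Chebyshev's inequality, state $j$ is visited fewer than $Y/2$ times with probability at most $4/Y\le1/4$.

With probability at least $1/4$, none of these three events occurs. In that case the run under $\theta^{ij}$ with the same randomness agrees with the run under $\theta^0$ for $T_j$ episodes, and it loses at least $(H-1)/2$ at each visit to state $j$. Its expected regret is therefore at least $(H-1)Y/16$. ∎

## VI. Conclusions

For $p\ge3$, the minimax expected regret of $L$-stable DSGs is $\Theta(\min\{HT,H^{2/p}(LT)^{1-2/p}\})$. It is attained by choosing deep parameters that meet a target value. Doubly logarithmic regret is possible in inducible games, at an unavoidable additive cost of $H\cdot\Theta(1/\gamma)^{p/2}$.

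### A. Future Work

*a) Computation:* It remains to find classes of games in which a deep candidate can be computed efficiently.

*b) Logarithmic terms:* We have not shown that the bound for $p=2$ in Remark 2 is optimal, nor the coefficient of $\ln\ln T$ in Theorem 2.

## Appendix

### Proof of Lemma 1

The event $\{h<\sigma\}$ is determined before the leader's action at step $h$ is drawn. Hence

$$\mathbb E\sum_{h<\sigma}\big(r_h+U(s_{h+1})-U(s_h)+\kappa_h\big)\ge0.$$

The $U$ terms telescope to $U(s_\sigma)-U(s_1)$. Now use $U(s_\sigma)\le H\mathbf 1\{\sigma\le H\}$ and the nonnegativity of the remaining rewards. ∎

### Proof of Lemma 2

We use three classical facts. Write $A^\circ$ for the polar of $A$.

- **(F1)** If $A$ is an origin-symmetric convex body, then $c^p\le\operatorname{vol}(A)\operatorname{vol}(A^\circ)\le1$. These are the Bourgain–Milman [17] and Blaschke–Santaló [16] inequalities.
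- **(F2)** If $A$ is a convex body, then $\operatorname{vol}(A-A)\le4^p\operatorname{vol}A$. This is the Rogers–Shephard inequality [16].
- **(F3)** If $K$ is closed and convex, the points of $K\cap R\mathbb B$ within distance $a$ of $\partial K$ have volume at most $paR^{p-1}$. This follows by integrating the surface areas of the inner parallel bodies of $K\cap R\mathbb B$, each of which is at most that of $R\mathbb B$.

By (3) there are no mistakes if $\epsilon>1$, so let $\epsilon\le1$. Fix a sector $e$. During a trial, its cone and its set of candidates only shrink.

**Step 1: basic properties.** Every candidate in the sector lies in the current cone, at distance at least $\epsilon/4$ from its boundary. For the initial cone, the distance is at least $1/\sqrt2-1/4$. For a later constraint, (3) gives $\langle g-\frac\epsilon2e,\theta'\rangle\le-3\epsilon/8$ for each remaining candidate $\theta'$, while $\|g-\frac\epsilon2e\|\le3/2$.

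Any two vectors of the cone have nonnegative inner product. So if $\theta$ is a unit vector and $y\in\mathcal M_K(\theta)$, then $\langle y,2\theta-y\rangle\ge0$, and hence $\|y\|\le2$.

Index the sector's episodes with a mistake by $i$. Let $\theta_i$ be the chosen candidate, $K_i$ the cone before the cut, and $\sigma_i$ the supremum of the candidates' depths at that time. The sets

$$Y_i=\mathcal M_{K_i}(\theta_i)\setminus K_{i+1}$$

are pairwise disjoint. The Macbeath region is symmetric about $\theta_i$, which violates the new constraint. The cut therefore removes at least half of it, and $\operatorname{vol}Y_i\ge\sigma_i/4$.

**Step 2: grouping.** Fix an integer power of two $\omega$, and consider the indices with $\omega/2<\sigma_i\le\omega$. Let $K$ be the cone at the first of them. Every $\theta_i$ in this group was already a candidate at that time. Therefore

$$Y_i\subseteq\mathcal M_K(\theta_i),\qquad\operatorname{vol}\mathcal M_K(\theta_i)\le\omega,\qquad\operatorname{vol}Y_i\ge\omega/8. \tag{5}$$

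Fix another power of two $\rho\in[\epsilon/4,1]$, and keep the indices with $\rho/2<\operatorname{dist}(\theta_i,\partial K)\le\rho$. Let $N(\omega,\rho)$ be their number.

**Step 3: counting in the cone.** Distance to $\partial K$ is concave and nonnegative on $K$. So every point of $\mathcal M_K(\theta_i)$ is within $2\rho$ of $\partial K$. By (F3) and (5),

$$N(\omega,\rho)\le C^p\rho/\omega. \tag{6}$$

**Step 4: counting in the dual cone.** Put

$$K^*=\{\xi:\langle\xi,y\rangle\ge0\ \text{for all }y\in K\},\qquad\Gamma_i=\{\xi\in K^*:\langle\xi,\theta_i\rangle\le1\}=(\theta_i-K)^\circ.$$

The symmetric body $\mathcal M_K(\theta_i)-\theta_i=(K-\theta_i)\cap(\theta_i-K)$ has polar $\operatorname{conv}(\Gamma_i\cup-\Gamma_i)\subseteq\Gamma_i-\Gamma_i$. By (F1), (F2) and (5),

$$\operatorname{vol}\Gamma_i\ge c^p/\omega .$$

By Fubini's theorem, the average of $\operatorname{vol}(\Gamma_i\cap(2\xi-\Gamma_i))$ over $\xi\in\Gamma_i$ is $2^{-p}\operatorname{vol}\Gamma_i$. So there is $\xi_i\in\Gamma_i$ for which the symmetric body

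$$D_i=(\Gamma_i-\xi_i)\cap(\xi_i-\Gamma_i)$$

has volume at least $c^p/\omega$. Set $Z_i=\xi_i+\Gamma_i\subseteq K^*$.

*The sets $Z_i$ lie in a thin shell.* Each $\xi\in Z_i$ has $\langle\xi,\theta_i\rangle\le2$. Since $K^*$ lies in the halfspace $\langle\cdot,\theta_i\rangle\ge0$, the point $\xi$ is within distance 2 of $\partial K^*$. Since $\theta_i+\frac\rho2\mathbb B\subseteq K$, we have $\langle\xi,\theta_i\rangle\ge\rho\|\xi\|/2$, and so $\|\xi\|\le4/\rho$. By (F3),

$$\operatorname{vol}\bigcup_iZ_i\le C^p\rho^{1-p}.$$

*The sets $Z_i$ have bounded overlap.* Fix $\xi\in Z_i$. Suppose that also $\xi\in Z_j$, and let $y\in Y_j$. We have $\xi-\xi_i\in K^*$, $y\in K$ and $2\theta_j-y\in K$. Therefore

$$\langle\xi_i,y\rangle\le\langle\xi,y\rangle\le2\langle\xi,\theta_j\rangle\le4.$$

For $w\in D_i$, both $\xi_i+w$ and $\xi_i-w$ lie in $K^*$, so $|\langle w,y\rangle|\le\langle\xi_i,y\rangle\le4$. Thus $Y_j\subseteq4D_i^\circ$, a set of volume at most $C^p\omega$ by (F1). The $Y_j$ are disjoint and have volume at least $\omega/8$. Hence $\xi$ lies in at most $C^p$ of the sets $Z_j$.

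Since $\operatorname{vol}Z_i\ge c^p/\omega$, these two bounds give

$$N(\omega,\rho)\le C^p\omega\rho^{1-p}. \tag{7}$$

**Step 5: summing.** For fixed $\rho$, use (6) when $\omega\ge\rho^{p/2}$ and (7) otherwise. Both series are geometric, so

$$\sum_\omega N(\omega,\rho)\le C^p\rho^{-(p-2)/2}.$$

Now sum over $\rho\in[\epsilon/4,1]$ and over the at most $9^p$ sectors. For $p=2$ the total is at most $C\ln(4/\epsilon)$. For $p\ge3$ it is at most $C^p\epsilon^{-(p-2)/2}$, which has the stated form because $p\le3(p-2)$. ∎

### Proof of Lemma 3

Let $B_k=V^*-L\epsilon_k$, which is nondecreasing in $k$. A target refuted in epoch $k$ exceeds $W_{\epsilon_k}(\theta^*)\ge\max\{B_k,0\}$. Thus $\zeta_k\ge0$ and $E_k:=\zeta_k-B_k\ge0$. Both also hold for $k=0$, with $E_0\le H+L\epsilon_0$.

*Length.* A rung played in the climb is at most $H$, so $j^2\le H/\eta_k\le2^k/8$. The climb therefore lasts at most $\frac98\sum_j2^k/j^2<2\cdot2^k$ episodes. The descent completes its $2^k$ episodes, because nonpositive targets are never refuted.

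*The climb.* We have $V^*-\zeta_{k-1}\le L\epsilon_{k-1}$, and rungs $1,\dots,J-1$ are completed. Since $2^k\eta_k=8HN_k$,

$$\sum_{\text{climb}}(V^*-v_t)\le2\cdot2^kL\epsilon_{k-1}-8HN_k(J-1).$$

*The descent.* If $j^*<0$, then $v(j^*)=\zeta_k-\eta_k$. If $j^*\ge0$, the inequality $j^2\ge(j+1)^2/2-1$ gives $v(j^*)\ge(\zeta_{k-1}+\zeta_k)/2-\eta_k$. In both cases $v(j^*)\ge B_{k-1}+E_k/2-\eta_k$. Hence

$$\sum_{\text{descent}}(V^*-v_t)\le2^kL\epsilon_{k-1}-2^{k-1}E_k+8HN_k .$$

*The mistakes.* The epoch contains $1+J-j^*$ trials. If $j^*<0$, then

$$-j^*=1+(\zeta_{k-1}-\zeta_k)/\eta_k\le1+E_{k-1}/\eta_k.$$

So in either case there are at most $J+2+E_{k-1}/\eta_k$ trials. By Lemma 2,

$$\sum_{\text{epoch}}2HX_t\le2HN_k(J+2)+2^{k-2}E_{k-1}.$$

Since $J\ge1$, the three sums add up to at most

$$3\cdot2^kL\epsilon_{k-1}+14HN_k+2^{k-2}E_{k-1}-2^{k-1}E_k.$$

Summed over $k$, the last two terms telescope to at most $E_0/2$. ∎

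### Proof of Lemma 4

Rescale each $g_j$ to unit length, which preserves the hypotheses. Define

$$Z_j=\{\lambda\theta_j+w:\ 1\le\lambda\le2,\ w\in\mathbb B,\ \langle g_j,w\rangle>1-\gamma\}\subseteq3\mathbb B.$$

The functional $\langle g_j,\cdot\rangle$ exceeds 1 on $Z_j$ and is at most 1 on $Z_l$ for $l>j$. So these sets are disjoint.

The cap in which $w$ ranges has diameter at most $2\sqrt{2\gamma}$. It contains a cylinder of height $\gamma/2$ and radius $\sqrt{\gamma/2}$, so its volume is at least $c^p\gamma^{(p+1)/2}$. Adding the segment extends each of its chords parallel to $\theta_j$ to length at least 1. Thus $\operatorname{vol}Z_j\ge c^p\gamma^{p/2}$. Comparing with $\operatorname{vol}(3\mathbb B)=3^p$ proves the lemma. ∎

### Proof of Lemma 5

Under $\theta^i$ with $i\ge1$, we have $V^*=H(1/2+\chi)$. For $\epsilon\le\gamma$, property 3 gives $W_\epsilon(\theta^i)=V^*$. For $\epsilon>\gamma$, the safe action gives $W_\epsilon(\theta^i)\ge H/2\ge V^*-L\epsilon$. So the game is $L$-stable.

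Fix all randomness and run the algorithm under $\theta^0$. Call an episode a *test* if its first strategy lies in $\bigcup_i\mathcal X_i$. Stop after $\lfloor M/2\rfloor$ tests or $T$ episodes, whichever comes first.

At least half of the sets $\mathcal X_i$ have not been used by then. For each such $i$, the run under $\theta^i$ is identical up to that point. In it, every episode has regret at least $H\chi$ and every test has regret at least $H/4$. Averaging over $i$ and over the randomness gives regret at least

$$\tfrac H2\min\{T\chi,\ \lfloor M/2\rfloor/4\}.$$

Since $\lfloor M/2\rfloor\ge M/3$, the claim follows. ∎

### Proof of Lemma 6

A *fold* along a unit vector $e$ replaces the $e$-component of a vector by its absolute value. It preserves the norm.

Let $q=\lceil\log_2(2\pi D/\beta)\rceil$. For each $l=2,\dots,D$, perform $q+1$ folds in the plane of coordinates $1$ and $l$. The first brings the polar angle into $[0,\pi]$. Each later one reflects in the bisector of the current angular range and halves that range.

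Let $e_1,\dots,e_h$ be the directions of all these folds, where $h=(D-1)(q+1)$. Together they send any unit vector to a nonnegative unit vector whose coordinates $2,\dots,D$ are at most $\pi2^{-q}$.

Put $k=D+h$. For $w=(y,t)$ define vectors that depend linearly on $w$:

$$y_0=y,\qquad y_i=y_{i-1}+(t_i-\langle e_i,y_{i-1}\rangle)e_i .$$

Let $\ell_0(w)$ be the sum of the coordinates of $y_h$. Let $\mathcal C$ consist of the $2h+D$ forms $\pm\langle e_i,y_{i-1}\rangle-t_i$ and $-(y_h)_l$. The forms of the lemma are $\ell_0$ and $\ell_0+2k\varphi$ for $\varphi\in\mathcal C$. Then

$$\psi=\ell_0+2k\sigma,\qquad\text{where }\sigma=\max\{0,\max_{\varphi\in\mathcal C}\varphi(w)\}.$$

1. We have $|\langle e_i,y_{i-1}\rangle|\le|t_i|+\sigma$, so $\|y_{i-1}\|\le\|y_i\|+\sigma$. Also $\|y_h\|\le\|y_h\|_1\le\ell_0+2D\sigma$. Hence $\|y\|\le\ell_0+(h+2D)\sigma\le\psi$.

2. For a unit vector $y$, choose $t_i=|\langle e_i,y_{i-1}\rangle|\le1$ in turn, which performs the folds exactly. Then $\|w\|_1\le k$, $\sigma=0$ and $\psi\le1+D\pi2^{-q}\le1+\beta/2$.

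3. Since $\|y_i\|^2\le\|y_{i-1}\|^2+t_i^2$, we have $\|y_i\|\le\|w\|_1$ for all $i$. Thus $|\ell_0(w)|\le\sqrt D\|w\|_1$ and $|\varphi(w)|\le2\|w\|_1$, which gives the stated bound. ∎
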